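# Dynamic clustering of evolving networks: faster exact algorithms and a dichotomy on the line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A useful partition of moving points should have groups that are both compact and lasting. Dynamic $k$-clustering expresses this by charging for the diameters of the clusters and for every change of cluster. For $n$ points on the line and $T$ time steps, Fernandes, Oshiro and Schabanel gave an exact algorithm whose running time has exponent $2kT+1$ in $n$. We lower this exponent to $(k-1)T-\frac12$ for all $k,T\ge2$. For two clusters, we give an algorithm that is polynomial in both $n$ and $T$. In contrast, the problem is NP-hard for every fixed $k\ge3$ and for every fixed $T\ge2$, the other parameter being part of the input. Finally, for all $k\ge3$ and $T\ge31$, our exponent is optimal among combinatorial algorithms, assuming the combinatorial clique hypothesis.

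## 1 Introduction

Records of contacts or movements describe a population by a sequence of snapshots. Clustering each snapshot separately can break up groups that in fact persist. Fernandes, Oshiro and Schabanel [12] therefore proposed to minimize the sum of the cluster diameters over all snapshots, plus a fixed price for each change of cluster. They solved this problem on the line in time $O(n^{2kT+1}k^2T/k!^{T+1})$ by enumerating the endpoints of all clusters. They did not settle whether it is NP-hard.

To our knowledge, their bound has not been improved. Later work gave approximation algorithms for neighboring objectives: facility location with switching costs [3, 10], the sum of radii [6], and clustering with moving centers [8]. Fernandes and Oshiro [11] studied points that move on the line at constant speeds and never change cluster.

**Our results.** We give two deterministic exact algorithms for the line.

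- For $k=2$, the problem is solvable in time $O(n^6T^4)$ (Theorem 6). The exponent of $n$ in [12] is $4T+1$.
- For all $k,T\ge2$, it is solvable in time $(CkTn)^{(k-1)T-1/2}$, where $C$ is an absolute constant (Theorem 8). For $k=T=3$, this replaces $n^{19}$ by $n^{5.5}$.

We then examine their limits. Unless P = NP, the first result extends neither to three clusters nor to two time steps with arbitrary $k$ (Corollary 13). For $k\ge3$ and $T\ge31$, a reduction from clique detection matches the exponent of the second result, including the term $-\frac12$ (Theorem 11). This yields conditional optimality for combinatorial algorithms only. It leaves room for algebraic speed-ups.

Several tools come from earlier work. Theorem 6 combines a new exchange argument with minimum cuts, which Hochbaum [15] used for static clustering objectives involving ranges. Theorem 8 uses Chan's recursion for the weighted depth of boxes [7], a successor of the method of Overmars and Yap [19]. Treating endpoints as the coordinates of a depth problem is known for maximum-weight boxes [5, 13]. Applied directly here, it would give exponent $kT$ for fixed $k$ and $T$. We remove $2T+1$ coordinates and make the dependence on $k$ and $T$ explicit.

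Our clique reduction borrows the digit-reversal encoding of Backurs, Dikkala and Tzamos [4]; see also [14]. The weighted clique hypothesis assumed in [4] has since been refuted [2], and we do not use it.

## 2 Dynamic $k$-clustering problem

### 2.1 Definition

A *dynamic setting* gives a position $p_i^t\in\mathbb R$ to each point $i\in[n]$ at each time $t\in[T]$. A *dynamic $k$-clustering* gives each point a label in $[k]$ at each time. The points with label $l$ at time $t$ form the cluster $C_l^t$, which may be empty and then has diameter zero. Given $c>0$, we minimize

$$\sum_{t,l}\operatorname{diam}(C_l^t)+c\cdot(\text{number of label changes between consecutive times}).$$

Running times count arithmetic operations and comparisons. For a condition $E$, we write $[E]$ for its indicator.

A *gap* at time $t$ is an open interval between two consecutive distinct positions. The *range* at time $t$ is the distance between the two extreme positions. Let $L$ be the sum of the $T$ ranges. It is the cost of the *trivial* clustering, which uses a single label.

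An *interval system* $I$ specifies, for every $t$ and $l$, a nonempty interval $I_l^t=[a_l^t,b_l^t]$ whose endpoints are positions at time $t$. The *list* of point $i$ at time $t$ is $A_i^t=\{l:p_i^t\in I_l^t\}$. Let $s(A^1,\dots,A^T)$ be the least number of changes in a sequence of labels from $A^1\times\dots\times A^T$, or $\infty$ if some list is empty. Put

$$\Phi(I)=\sum_{t,l}(b_l^t-a_l^t)+c\sum_i s(A_i^1,\dots,A_i^T).$$

For nonempty lists, the *state* $R^t$ is the set of last labels of the optimal sequences for $A^1,\dots,A^t$. The *backward state* $\tilde R^t$ is defined in the same way from $A^T,\dots,A^t$.

**Fact 1** *We have $R^1=A^1$. The state $R^{t+1}$ is $R^t\cap A^{t+1}$ if this set is nonempty, and $A^{t+1}$ otherwise. Moreover,*

$$s(A^1,\dots,A^T)=s(A^1,\dots,A^t)+s(A^t,\dots,A^T)+[R^t\cap\tilde R^t=\emptyset].$$

*Proof.* The best sequence ending with $l\in A^{t+1}$ has $s(A^1,\dots,A^t)+[l\notin R^t]$ changes. This gives the rule for states. It also shows that ending with a listed label outside the state costs exactly one extra change. Apply this on both sides of time $t$ and minimize over the label at time $t$. ∎

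The next lemma is essentially Lemma 2 of [12].

**Lemma 2** *The optimal cost is $\min_I\Phi(I)$. An optimal clustering can be obtained from an optimal system in time $O(nkT)$.*

*Proof.* Given a clustering, take the convex hulls of its clusters, using any single position for an empty cluster. Then $\Phi$ is at most the cost of the clustering. Conversely, given a system with finite $\Phi$, compute an optimal label sequence for each point by the recurrence above. Each cluster lies in its interval, so the cost is at most $\Phi$. ∎

### 2.2 Examples

Even with two clusters, any bipartition of a snapshot can be the optimal one. Fix a nonempty proper subset $S$ of $[n]$, and let $T=2$ and $c=3n$. At time 1, put $S$ at $0$ and the other points at $3n$. At time 2, put point $i$ at $i$. Keeping $S$ and its complement as the clusters costs less than $2n$, and anything else costs at least $3n$. Thus a dynamic program over time cannot restrict itself to non-overlapping clusters.

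With three labels, a further phenomenon appears: lists can invert the information held in a state. For $h\in\{1,2\}$, write $\bar h=3-h$.

**Fact 3** *The successive lists $\{\bar h,3\},\{h,3\},\{1,2\}$ turn the state $\{h\}$ into $\{1,2\}$. They turn each of the states $\{\bar h\}$ and $\{1,2\}$ into $\{h\}$.*

*Proof.* The successive states are $\{\bar h,3\},\{3\},\{1,2\}$ in the first case, and $\{\bar h\},\{h,3\},\{h\}$ in the second. ∎

## 3 Exact algorithms for the line

### 3.1 Two clusters

Let $k=2$. A *split* at time $t$ gives one label to all points to the left of some gap, and the other label to all points to its right. There are at most $2(n-1)$ splits at each time. In any other labeling, one cluster is empty or the two hulls intersect, so the diameters sum to at least the range.

A *stretch* of a clustering is a maximal nonempty interval of times at which it does not use a split. A labeling of an interval of times is *plain* if it uses only one label. It is *pinned* if some point has label 1 throughout and some point has label 2 throughout.

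**Lemma 4** *In some optimal dynamic 2-clustering, every stretch is plain or pinned.*

*Proof.* Take an optimal clustering and a stretch that is not pinned. By symmetry, assume that no point has label 2 throughout it. Give all points label 1 during the stretch. At each of its times, the sum of the diameters becomes the range, so it does not increase.

Consider one point, and count its changes within the stretch and across its two ends. It now changes once for each adjacent split in which it has label 2. In the original clustering, it had label 1 at some time of the stretch. It therefore changed at least once between that time and each such split. So the number of changes does not increase either.

The splits and the other stretches are unaffected, so we can treat every stretch in turn. ∎

**Lemma 5** *Fix an interval of times, the labelings at the adjacent times (where these exist), and two points $i_1\ne i_2$. A cheapest labeling of the interval in which $i_1$ always has label 1 and $i_2$ always has label 2 is given by a minimum cut in a network with $O(nT)$ vertices and arcs.*

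*Proof.* Create a vertex $(i,t)$ for each point and each time in or adjacent to the interval. The source side represents label 1. Identify each vertex whose label is prescribed with the source or the sink. Join $(i,t)$ and $(i,t+1)$ by arcs of capacity $c$ in both directions. These arcs pay for the changes.

Since $i_1\in C_1^t$,

$$\operatorname{diam}(C_1^t)=\max_{i\in C_1^t}(p_i^t-p_{i_1}^t)^++\max_{i\in C_1^t}(p_{i_1}^t-p_i^t)^+.$$

Each summand has the form $\max_{i\in C_1^t}w_i$ with $w_i\ge0$. To represent it, renumber the points so that $w_1\le\dots\le w_n$, and put $w_0=0$. Add new vertices $u_1,\dots,u_n$ with infinite arcs $(j,t)\to u_j$ and, for $j>1$, $u_j\to u_{j-1}$. Add an arc of capacity $w_j-w_{j-1}$ from $u_j$ to the sink.

Let $j$ be the largest index in $C_1^t$. A finite cut must have $u_1,\dots,u_j$ on the source side, and it may have the other new vertices on the sink side. The least contribution of these arcs is therefore $w_j$.

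For $C_2^t$, use $i_2$, reverse these arcs, and replace the sink by the source. ∎

**Theorem 6** *Dynamic 2-clustering on the line can be solved exactly in time $O(n^6T^4)$.*

*Proof.* Build an acyclic graph with one vertex for each split at each time, a start vertex at time $0$, and an end vertex at time $T+1$. Join each vertex at time $t$ to each vertex at time $t'>t$.

The weight of this arc counts the diameters at the times in $(t,t']\cap[T]$ and the cost of the changes within $[t,t']\cap[T]$. It is minimized over all plain or pinned labelings of the times strictly between $t$ and $t'$. If $t'=t+1$, there is nothing to choose.

Every path from start to end describes a clustering whose cost is the weight of the path. By Lemma 4, some path has weight at most the optimum. So a shortest path solves the problem.

There are $O(n^2T^2)$ arcs. By Lemma 5, each requires at most $n^2$ minimum cuts, besides the two plain labelings. A minimum cut in a network with $\nu$ vertices and $\mu$ arcs can be found in time $O(\nu\mu)$ [20], which here is $O(n^2T^2)$. ∎

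### 3.2 Any number of clusters

Let $D_1,\dots,D_d$ be finite ordered sets. A *threshold term* is a function from $D_1\times\dots\times D_d$ to $\mathbb R\cup\{\infty\}$ that depends on $z$ only through $d$ given comparisons $z_j\le\theta_j$, one per coordinate.

The next algorithm is Chan's recursion [7]. We run it on threshold terms directly, which avoids expanding each term into $2^d$ boxes, and we track the dependence on $d$.

**Lemma 7** *Let $d\ge3$ and $|D_j|\le m$ for all $j$. Let $u_j:D_j\to\mathbb R$ be given by tables, and let $\phi_1,\dots,\phi_m$ be threshold terms, each computable in time $d^{O(1)}$. A minimizer of $\sum_ju_j(z_j)+\sum_i\phi_i(z)$ can be found in time $d^{O(1)}(8dm)^{d/2}$ and space $d^{O(1)}m$.*

*Proof.* The recursion shrinks the sets $D_j$. A term is *open in $j$* if its $j$-th comparison is not constant on the current $D_j$. A *conflict* is a term together with a pair of coordinates in which it is open.

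Each call first simplifies its instance in two steps.

1. A term open in at most one coordinate is constant or is a one-step function of that coordinate. Absorb all such terms into the tables $u_j$ by prefix and suffix sums. Table entries may become infinite.
2. The thresholds of the remaining terms divide each $D_j$ into blocks. From each block, keep only one value minimizing $u_j$.

These steps preserve the minimum and take $d^{O(1)}$ times linear time. If there are $K$ conflicts, then at most $K$ terms remain and $|D_j|\le K+1$. If $K=0$, the instance is solved.

Otherwise, suppose that the call has depth $e$. Give coordinate $j$ the rank $r(j)=(j-1-e)\bmod d$. Give a conflict on $\{j,j'\}$ the weight $2^{(r(j)+r(j'))/d}\in[1,4)$. Let $j$ be the coordinate of rank zero. If no conflict involves $j$, make one recursive call on the same instance. Otherwise, let $\theta$ be a weighted median of the $j$-th thresholds of the conflicts involving $j$, and branch into $z_j\le\theta$ and $z_j>\theta$. In each branch, at least one of these conflicts disappears and at most half of their weight survives.

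Passing to depth $e+1$ multiplies the weight of a conflict by $2\cdot2^{-2/d}$ if it involves $j$, and by $2^{-2/d}$ otherwise. Hence the total weight in a call of depth $e$ is at most

$$W_e=2d^2m\,2^{-2e/d}.$$

Such a call takes time and space $d^{O(1)}W_e$, excluding its descendants. Summing along a path of the recursion gives the space bound.

Put $e_0=\lceil\frac d2\log_2(2dm)\rceil$, so that $W_{e_0}\le d$. The numbers $2^eW_e$ grow geometrically with ratio at least $2^{1/3}$. So the calls of depth at most $e_0$ take total time $d^{O(1)}2^{e_0}$.

A call of depth $e_0$ has at most $d$ conflicts. Every path below it therefore branches at most $d$ times, and it branches at least once every $d$ levels until it ends. Its subtree thus takes time $d^{O(1)}2^d$. Finally, $2^{e_0+d}\le2(8dm)^{d/2}$. ∎

**Theorem 8** *There is an absolute constant $C$ such that, for all $k,T\ge2$, dynamic $k$-clustering on the line can be solved exactly in time*

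$$(CkTn)^{(k-1)T-1/2}$$

*and space $(kT)^{O(1)}n$.*

*Proof.* An interval system that covers every gap has $\Phi\ge L$. So either the trivial clustering is optimal, or an optimal system leaves a gap uncovered at some time $t_0$. In the second case, since all positions are covered, this gap is $(b_l^{t_0},a_{l'}^{t_0})$ for some $l\ne l'$.

Enumerate $t_0$, $l$ and $l'$. For each time, also enumerate a label whose interval starts at the leftmost position, and a label whose interval ends at the rightmost position. This fixes $2T$ endpoints, and neither $b_l^{t_0}$ nor $a_{l'}^{t_0}$ can be among them. Represent these last two endpoints by a single variable, which ranges over the gaps at time $t_0$ from left to right. There remain

$$d=2(k-1)T-1\ge3$$

variables, each with at most $n$ values.

The total length of the intervals is a sum of functions of one variable. For each point $i$, the function $c\,s(A_i^1,\dots,A_i^T)$ is a threshold term, computable in time $O(kT)$. Indeed, each ordinary variable is compared with one position of $i$. The gap variable matters only through whether the gap lies to the left or to the right of $p_i^{t_0}$.

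We must also exclude reversed intervals. An interval at time $t$ has $a>b$ exactly when $b\le p_i^t<a$ for some $i$. For each $i$, add two terms with values in $\{0,\infty\}$. The first is infinite if this happens for $I_l^{t_0}$. The second is infinite if it happens for any other interval. Each compares every variable at most once, so both are threshold terms.

Apply Lemma 7 with $m=3n$ to every enumerated choice, and compare the best result with the trivial clustering. By Lemma 2, this gives an optimum. Since $k\le2^{k-1}$, the number of choices is at most $Tk^{2T+2}=2^{O(d)}$. The total time, including the initial sorting, is $2^{O(d)}(dn)^{d/2}$. ∎

## 4 Hardness results for the line

In Sections 4.1–4.3, we take $k\ge3$, $T\ge31$, $c=1$ and $d=2(k-1)T-1$. We build settings in which all $d$ variables of Theorem 8 take part in a clique search.

### 4.1 Coupling two endpoints

The *base* label $\beta_t$ is 1 at odd times and 2 at even times. To each pair $(t,l)$ with $l\ne\beta_t$ we attach two *ports*, which stand for the endpoints of $I_l^t$. The exception is $(t,l)=(1,2)$, which has a single *special* port $v_0$. There are $d$ ports in all.

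Each port $v$ has a variable $x_v\in\{0,\dots,M\}$ and *slots* $1,\dots,M$. At time $t$, the following *places* are available. We prescribe their lists now and realize them on the line in Section 4.2.

- The *origin* has list $\{\beta_t\}$.
- For $l\ne\beta_t$ and $(t,l)\ne(1,2)$, the *core* of $l$ has list $\{\beta_t,l\}$.
- Slot $a$ of a port $v$ of $(t,l)$ has list $\{\beta_t\}$ if $x_v<a$. If $x_v\ge a$, its list is $\{\beta_t,l\}$, or $\{2\}$ when $v=v_0$.

A *wire* chooses one place at each time. Its number of changes $s$ is a function of $x$. Two ports are *far* if their times are at cyclic distance at least 8 modulo $T$.

**Lemma 9** *Let $v,w$ be ports and $a,b\in[M]$. Put $X=[x_v\ge a]$ and $Y=[x_w\ge b]$.*

*(i) Some wire has $s=T-1-X$ or $s=T-1-2X$.*

*(ii) Suppose that $v$ and $w$ are far. For either choice of sign, there are one or two wires whose values of $s$ sum to $\pm2XY+\alpha X+\alpha'Y+\alpha''$, where $\alpha,\alpha',\alpha''$ are integers of absolute value at most $2T$.*

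*Proof.* Let $v$ belong to $(t,l)$, and put $\beta=\beta_t$.

(i) Visit the slot at time $t$. If $l\ge3$, also visit the core of $l$ at one adjacent time. Stay at the origin otherwise. For $X=0$, all consecutive lists are disjoint. For $X=1$, one or two changes are saved.

(ii) We may assume that $w$ has time $t'\ge t+8$. Since the ports are far, $(t,t')\ne(1,T)$.

Consider an initial part of a wire whose only slot is slot $a$ of $v$. Say that it *carries* $(h,\xi)$ if its final state is $\{h\}$ when $X=\xi$, and is $\{\bar h\}$ or $\{1,2\}$ otherwise. The list $\{1,2\}$ is available at every time after the first, and appending it preserves these states.

In the table below, $*$ is the slot, and the wire is at the origin at all times before those shown. The states follow from Fact 1.

| Case | Last lists | State if $X=0$ | State if $X=1$ | Carries |
|---|---|---|---|---|
| $l=\bar\beta$ | $*$ | $\{\beta\}$ | $\{\bar\beta\}$ | $(\beta,0)$ and $(\bar\beta,1)$ |
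| $l\ge3$ | $*,\{\bar\beta,l\},\{1,2\}$ | $\{\bar\beta\}$ | $\{1,2\}$ | $(\bar\beta,0)$ |
| $l\ge3$, $t\ge2$ | $\{\bar\beta,l\},*,\{1,2\}$ | $\{\beta\}$ | $\{1,2\}$ | $(\beta,0)$ |

So some initial part ends at time $t+2$ with list $\{1,2\}$ and carries a pair $(h,\xi)$. If $t>1$, we may prescribe $h$.

Apply the same construction to $w$ and $Y$, backward in time. We get a final part that starts at time $t'-2$ with list $\{1,2\}$ and carries a pair $(h',\eta)$ for the backward state. If $t'<T$, we may prescribe $h'$. (If $t'=T$, the first row gives state $\{1,2\}$ for $Y=1$, and still carries $(\beta_T,0)$.) As $(t,t')\ne(1,T)$, we can arrange that $h'=\bar h$.

We may also prescribe $\xi$. One of the times $t+3$ and $t+4$ has base $\bar h$. The three lists of Fact 3 are available starting at that time, and they turn $(h,\xi)$ into $(h,1-\xi)$. This optional step ends by time $t+6\le t'-2$. Use the list $\{1,2\}$ at all remaining times, and join the two parts at time $t'-2$.

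By Fact 1, $s$ is a function of $X$, plus a function of $Y$, plus the indicator $P(X,Y)$ that the two states are disjoint. We have

$$P(\xi,\eta)=1,\qquad P(\xi,1-\eta)=P(1-\xi,\eta)=0,\qquad P(1-\xi,1-\eta)\in\{0,1\}.$$

So the coefficient of $XY$ in $s$ is $(-1)^{\xi+\eta}$ times 1 or 2. Choose $\xi$ to get the desired sign, and take two copies of the wire if needed. The other coefficients are bounded as claimed because $0\le s<T$. ∎

### 4.2 Forcing the shape of the clusters

A *rectangle* is a condition "$x_v\in J$ and $x_w\in J'$", where $v,w$ are far ports and $J,J'$ are intervals of $\{0,\dots,M\}$. Given $r$ rectangles, let $V(x)$ be the number of them that $x$ satisfies.

**Lemma 10** *In time $(kT)^{O(1)}(r+M)$, one can construct an integer $\kappa$ and a dynamic setting of $(kT)^{O(1)}(r+M)$ points whose optimal cost is $\kappa+2\min_xV(x)$. Its positions are integers bounded by a polynomial in $k,T,r,M$.*

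*Proof.* **Wires.** Write $V$ as a signed sum of at most $4r$ products $[x_v\ge a][x_w\ge b]$ with $0\le a,b\le M+1$. Apply Lemma 9(ii) to each product with $a,b\in[M]$. The other products depend on at most one variable. The total number of changes of the wires therefore has the form

$$S(x)=\kappa_0+2V(x)-\sum_v\Lambda_v(x_v),\qquad \Lambda_v(y)=\sum_{a=1}^y\lambda_{v,a},$$

where the integers $\lambda_{v,a}$ have total absolute value $O(rT)$.

Add wires from Lemma 9(i), at least one per slot, until every $\lambda_{v,a}$ is positive. Update $S$, $\kappa_0$ and the $\Lambda_v$ accordingly. There are $O(rT+dM)$ wires. Let $U$ be the maximum of all the $\Lambda_v(M)$ and of $T$ times the number of wires. Put

$$G=2kTU,\qquad H=3kG.$$

**Positions.** Put the origin at $0$ and the core of $l$ at $lH$. For the two ports $v,v'$ of $(t,l)$, put slot $a$ at $lH-\Lambda_v(a)$ and at $lH+\Lambda_{v'}(a)$, respectively. For the special port, define

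$$y_{M+1}=0,\qquad y_{a+1}-y_a=G-\Lambda_{v_0}(a)\quad(0\le a\le M),$$

and put slot $a$ at $y_a$. Each wire becomes one point.

We add $k$ groups of *anchors*.

- For $l\ge3$, group $l$ has one anchor, which stays at $lH$.
- For $l\in\{1,2\}$, group $l$ has one anchor for each multiple $y$ of $U$ in $Q=[0,(k+1)H]$. This anchor is at $y$ when $\beta_t=l$ and at $lH$ otherwise, except that all of group 2 is at $y_0$ at time 1.

Each anchor consists of $H$ identical points. Since $H/U=6k^2T$, the size bounds hold.

**Intended systems.** Define a system $I(x)$ as follows. At time 1, labels 2 and 1 get the intervals $[y_0,y_a]$ and $[y_{a+1},(k+1)H]$, where $a=x_{v_0}$. At later times, the base gets $Q$. Every other pair $(t,l)$ gets $[lH-\Lambda_v(x_v),\,lH+\Lambda_{v'}(x_{v'})]$, where $v,v'$ are its ports.

All places then have their prescribed lists, and the anchors of group $l$ can keep label $l$. The total length is $L-G+\sum_v\Lambda_v(x_v)$. Hence, with $\kappa=L-G+\kappa_0$,

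$$\Phi(I(x))=\kappa+2V(x).$$

In particular, $\Phi(I(0))=L-G+S(0)\le L-G+U$.

**Optimal systems.** Let $I$ be an optimal system. Write $\Phi(I)=L-\mathrm{unc}+\mathrm{ov}+\mathrm{ch}$. Here unc is the total length of the uncovered gaps, and ch is the total number of changes. The overlap ov counts the length of a gap $j-1$ times if $j\ge1$ intervals cover it. Comparing with $I(0)$ gives

$$\mathrm{unc}\ge G-U+\mathrm{ov}+\mathrm{ch}.$$

At each time, at most $k-1$ gaps are uncovered. The gaps $(y_a,y_{a+1})$ at time 1 have length at most $G$, and all other gaps have length at most $U$. Since $G-U>(k-1)TU$, some gap $(y_a,y_{a+1})$ is uncovered. Also,

$$\mathrm{ov}+\mathrm{ch}\le\mathrm{unc}\le(k-1)G+(k-1)TU\le kG<H.$$

Each anchor has $H$ copies, so some label belongs to all its lists. Assign it such a label.

We claim that different groups share no label. For group 2, this follows from the uncovered gap at time 1. At time 2, the intervals with the labels of group 2 contain all multiples of $U$ in $Q$. So they cover $Q$ except for a length of at most $kU$. A label shared by two other groups would cover a length of at least $H$ in $Q$ at that time. This would give $\mathrm{ov}\ge H-kU>kG$, which proves the claim.

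There are $k$ groups and $k$ labels. After renaming, all anchors of group $l$ therefore have label $l$. The base interval then contains $Q$ at every time. Every other interval $I_l^t$, except $I_2^1$, contains $lH$. As $\mathrm{ov}\le kG$, it lies within distance $kG$ of $lH$. So the only places it can contain are its own core and its own slots.

It follows that labels 1 and 2 alone cover the negative positions at time 1. Thus $I_2^1=[y_0,y_a]$ and $I_1^1=[y_{a+1},(k+1)H]$. Set $x_{v_0}=a$. For every other port $v$ of a pair $(t,l)$, let $x_v$ be the number of its slots in $I_l^t$. Each interval of $I$ contains the corresponding interval of $I(x)$, and the wires have the same lists in both systems. Hence $\Phi(I)\ge\Phi(I(x))$. ∎

### 4.3 Encoding a clique

**Theorem 11** *Let $k\ge3$, $T\ge31$, $g\ge1$ and $d=2(k-1)T-1$. Deciding whether an $N$-vertex graph has a clique of size $dg$ reduces to one instance of dynamic $k$-clustering on the line with $T$ time steps. Both the number of points and the time of the reduction are $(kTg)^{O(1)}N^{2g+1}$.*

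*Proof.* At each time, number the ports starting from 1. The ports with a given number form a class. Each class has one port per time, except that the last class has none at time 1. Let $\sigma$ be the permutation that advances each port by 15 places in the cyclic time order of its class. It advances time by 15 or 16 modulo $T$. Since $T\ge31$, the times of $v$ and $\sigma(v)$ are at cyclic distance at least 15. Thus, *if $w$ is not far from $v$, then $w$ is far from $\sigma(v)$*. This includes the case $w=v$.

Let the vertices be $0,\dots,N-1$, and put $M=N^{2g}-1$. Write $x_v[1],\dots,x_v[2g]$ for the base-$N$ digits of $x_v$, most significant first. Prescribing the first $i$ digits defines an interval. So any condition on the $i$-th digit of one port and the $j$-th digit of a far port can be enforced by forbidding at most $N^{i+j}$ rectangles.

We enforce the following conditions. A vertex is not adjacent to itself.

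1. For all $v$ and all $i\le g$, we require $x_{\sigma(v)}[2g+1-i]=x_v[i]$. Each value of $x_{\sigma(v)}$ then confines $x_v$ to an interval, so $2N^{2g}$ rectangles per port suffice.
2. For far ports $v,w$ and $i,j\le g$, we require $x_v[i]$ and $x_w[j]$ to be adjacent. Each such condition uses at most $N^{2g}$ rectangles.
3. For ports $v,w$ that are not far, and $j\le i\le g$ with $(v,i)\ne(w,j)$, we require $x_{\sigma(v)}[2g+1-i]$ and $x_w[j]$ to be adjacent. Each such condition uses at most $N^{2g+1-i+j}\le N^{2g+1}$ rectangles.

If $V(x)=0$, the $dg$ digits $x_v[i]$ with $i\le g$ are pairwise adjacent. Conversely, given a clique, use its vertices as these digits. Since $\sigma$ is a permutation, condition 1 then defines the remaining digits, and $V(x)=0$. There are $O(d^2g^2N^{2g+1})$ rectangles, and Lemma 10 completes the proof. ∎

The *combinatorial clique hypothesis* states that, for fixed $q\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects $q$-cliques in time $O(N^{q-\varepsilon})$; see [1, Conjecture 2]. As usual, "combinatorial" is informal, and it excludes methods such as fast matrix multiplication.

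Fix $k\ge3$ and $T\ge31$. Theorem 11 turns a clustering algorithm with running time $O(n^\gamma)$, where $\gamma\ge1$, into a $dg$-clique algorithm with running time $O(N^{(2g+1)\gamma})$. If $\gamma<d/2$, this exponent is below $dg-1$ for large $g$. The reduction and the algorithm of Theorem 8 are both combinatorial. Under the hypothesis, the best exponent for combinatorial algorithms is therefore exactly $d/2=(k-1)T-\frac12$.

Algebraic algorithms do beat exhaustive search for cliques [18], so we claim no such optimality against them.

### 4.4 Two time steps

The next reduction adapts the dummy jobs of Lenstra, Shmoys and Tardos [17].

**Theorem 12** *Dynamic $k$-clustering on the line is NP-hard for $T=2$ when $k$ is part of the input.*

*Proof.* We reduce from three-dimensional matching [16]. We are given disjoint sets $E_1,E_2,E_3$ of size $q$ and $m$ triples in $E_1\times E_2\times E_3$. We may assume that each element lies in some triple. Let $c=1$ and $B=n+2$, where $n$ is the number of points created below.

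At time 2, the $j$-th triple has two *sites*, at $jB$ and $jB+1$. The points form *teams*.

- An element of $E_1$ that lies in $\delta$ triples gives $\delta-1$ *double* teams. Each has two points on each site of each of these triples.
- An element of $E_2$ (respectively $E_3$) gives one *single* team. It has one point on the first (respectively second) site of each triple containing the element.

There are $m-q$ double teams and $2q$ single teams. Let $k=m+q$, and put the $l$-th team at $lB$ at time 1. We claim that a perfect matching exists if and only if some clustering costs at most $n-3(m-q)-2q$.

In a clustering of cost at most $n$, no cluster meets two teams at time 1 or two triples at time 2. So each team has its own label at time 1. Define the *gain* of a team as the number of its points that keep this label, minus the diameter of that cluster at time 2. The cost is $n$ minus the total gain.

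A double team gains at most 3, and equality requires its cluster to span both sites of one of its triples. A single team gains at most 1, and equality requires its cluster to occupy just one of its sites. So if the cost bound is met, equality holds for all teams. The clusters then meet $2m$ sites, counted with multiplicity. All $2m$ sites are occupied, so each is met exactly once. The double teams leave one triple for each element of $E_1$. The single teams show that these $q$ triples also contain every element of $E_2$ and of $E_3$.

Conversely, given a perfect matching, assign the sites of its triples to the single teams and the other triples to the double teams. At time 2, give each point the label of the team that owns its site. Every team attains its maximum gain. ∎

**Corollary 13** *Assume P ≠ NP. With $k$ fixed and $T$ part of the input, dynamic $k$-clustering on the line is solvable in polynomial time if and only if $k\le2$. With $T$ fixed and $k$ part of the input, it is solvable in polynomial time if and only if $T=1$.*

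*Proof.* The case $k=1$ is trivial, and $k=2$ is Theorem 6. For fixed $k\ge3$, we reduce from deciding whether a graph has a clique of a given size $q$ [16]. Take $g=1$ and $T=\max(31,q)$, add $d-q$ universal vertices, and apply Theorem 11.

For $T=1$, it is optimal to cut at the $k-1$ longest gaps, or at all gaps if there are fewer. For fixed $T\ge2$, extend the setting of Theorem 12 by snapshots in which all points coincide. This does not change the optimum. ∎

Clique is W[1]-hard when parameterized by its size [9]. The same padding therefore shows that the problem is W[1]-hard in $T$ for every fixed $k\ge3$. Taking $k=\max(3,q)$ instead shows that it is W[1]-hard in $k$ for every fixed $T\ge31$.

## 5 Conclusion

On the line, two clusters can be optimized in polynomial time over any horizon, while three clusters already make the problem NP-hard. For general $k$, the exponent of the exact algorithm is more than halved. Our matching reduction needs $T\ge31$, a constant that we have not tried to minimize, so shorter horizons may admit faster combinatorial algorithms. Both of our hardness constructions use trajectories that cross. The complexity of the non-crossing case considered in [12] remains open for $k\ge3$.
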